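# Choosing the Scanning Order for Minimum Congestion Spanning Trees

Claude

*Autonomous unpublished manuscript*

Given a connected graph with $n$ vertices and an integer $k$, the edge-greedy heuristic of Werneck and Setubal builds $k$ spanning trees by repeatedly taking the edge of least incremental cost and scanning the forests for one that can accept it. We determine how much can be gained by changing the order of the scan, among rules that fix each order before seeing the ends of the current edge and that remember $O(kn^{1-\eta})$ bits for a constant $\eta>0$. Let $i$ uses of edge $e$ cost $w(e)i^d$, with $d\ge2$. On graphs with $k$ disjoint spanning trees and nearly equal weights, the best worst-case expected congestion of such a rule is $\Theta(\sqrt{\log n})$. With arbitrary positive weights, the best expected approximation ratio is $(\Theta(d))^{d/2}$ as $d$ grows. One randomized rule, with running time linear in $k$, attains both bounds. Deterministic orders chosen without looking at the graph do worse. They can be forced to congestion $(1-o(1))\ln n/\ln\ln n$, which the original fixed order matches, and to ratio $(\Omega(d/\log d))^d$.

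## 1. INTRODUCTION

In this paper we study a choice that is left free in a greedy heuristic. Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. The *minimum congestion $k$-spanning trees problem* asks for $k$ spanning trees that minimize $\sum_e W_e(i_e)$, where $i_e$ counts the trees containing $e$. We assume that $W_e(0)=0$ and that the *incremental costs* $c(e,i)=W_e(i)-W_e(i-1)$ are positive and nondecreasing in $i$.

Werneck and Setubal [2000] solved this problem exactly with the algorithm of Roskind and Tarjan [1985], which moves edges between forests. They also proposed the much faster Heuristic B, which never moves an edge. It starts with empty forests $F_1,\dots,F_k$. In each step it takes the edge of least incremental cost, scans the forests, and inserts the edge into the first *valid* one, that is, the first in which its ends are not yet connected. An edge with no valid forest is discarded.

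Their implementation always scans in the order $F_1,\dots,F_k$. They point out that the order may change from step to step, and that a perfect sequence of guesses would give an optimal solution. This suggests the following question:

> How close to the optimum can Heuristic B be brought by a better rule for the scanning order?

We use two measures. The first is *quality*, the ratio between the cost obtained and the optimal cost. We study it on instances of *degree* $d\ge2$, in which $W_e(i)=w(e)i^d$ with $w(e)>0$. The penalty $\Gamma$ of Werneck and Setubal is the case $d=2$.

The second measure is the *congestion* $\max_e i_e$. We write $C$ for the least congestion of any $k$ spanning trees. Congestion is of interest when no edge is cheap enough to deserve extra use, so we study it on *layered* instances, those with $c(e,i)<c(f,i+1)$ for all edges $e,f$ and all $1\le i<k$. An instance of degree $d$ is layered if its weights are close enough to one another.

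Our main result is a lower bound for all *compact* rules, which are defined in Section 2. They include random orders, round robin, and trying the smallest forest first. We match this bound with a simple *alternating rule*. We also show that, for congestion, the fixed order is asymptotically the best *deterministic schedule*, meaning a table of orders prepared without looking at the graph. Table 1 collects the bounds.

Table 1. Worst-case bounds for Heuristic B. Values for randomized rules are expectations.

| rule | congestion (layered, $C=1$) | quality (large degree $d$) |
|---|---|---|
| fixed order | $\le(1+o(1))\ln n/\ln\ln n$ | see next row |
| every deterministic schedule | $\ge(1-o(1))\ln n/\ln\ln n$ | $\ge(d/(3\ln d))^d$ |
| alternating rule | $\le\sqrt{8\ln n}+6$ | $\le(7d)^{d/2}$ |
| every compact rule | $\Omega(\sqrt{\log n})$ | $\ge(d/22)^{d/2}$ |

To our knowledge the worst-case effect of the scanning order has not been analyzed before. Two related procedures are well known. With the fixed order and distinct incremental costs, Heuristic B computes successive minimum spanning trees [Werneck and Setubal 2000, Theorem 4]. This is greedy tree packing, whose convergence was bounded from above by Thorup [2007] and from below by de Vos and Christiansen [2025] and Arkhipov and Kolmogorov [2025]. Bounds of order $\log n/\log\log n$ are familiar for such greedy methods (see Young [1995]), and we prove the first row of the table only for comparison.

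The other procedure sends each edge to a random forest. It was analyzed by Karger [1998] and Călinescu et al. [2009], and used for online packing by Chandrasekaran et al. [2025]. In our setting it gives congestion $O(C\log n)$. The alternating rule combines the two procedures, and its congestion bound is roughly the square root of either of theirs.

## 2. SCANNING RULES

We call the pair $(e,i)$ the $i$-th *copy* of $e$. Heuristic B goes through the copies in nondecreasing order of $c(e,i)$. Ties are broken in a way fixed in advance, with the copies of each edge kept in order. A forest that is invalid for $e$ remains invalid, so the inserted copies of $e$ are exactly $(e,1),\dots,(e,i_e)$. For the analysis we keep the copies of discarded edges in the list, as dummy steps, and let the run continue after the trees are complete.

On a layered instance the run is divided into *passes*, pass $i$ consisting of the $i$-th copies. Copies with $i>k$ are never inserted, so we may arrange them in passes too. The congestion exceeds $t$ if and only if some forest is incomplete after $t$ passes.

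Edges have *names* $1,\dots,m$. The *public data* are $n$, $m$, $k$, and the costs attached to each name. They do not include the ends of the edges.

A *schedule* gives an order of the forests for each name and copy number. When we speak of a deterministic schedule as a rule, we mean one computed from the public data alone.

A *rule with $S$ bits of memory* is more general. It has free access to the public data and to a random string, and its computation is unrestricted. It keeps a state of $S$ bits, as follows.

—*Initialization:* The first state may depend on the whole instance.

—*Scan:* The order for a copy is computed from its name, its copy number, and the state.

—*Update:* After each step that is not a dummy, the rule learns the ends of the edge and the set of forests that were valid for it, and it may change the state.

A rule is *compact* if $S=O(kn^{1-\eta})$ for some constant $0<\eta\le1$. Random schedules need no memory, and the sizes of all forests fit in $O(k\log n)$ bits. Some such limit is necessary, since with $O(kn\log m)$ bits the first state could list the trees found by the exact algorithm.

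We need two elementary facts. An edge set $X$ *spans* $e$ if it connects the ends of $e$. Its *deficit* $\delta(X)$ is the number of components of $(V,X)$ minus one.

Take any $k$ spanning trees, and let $y_e$ be the number of them that contain $e$. For integers $u_e\ge0$, put $\Delta=\sum_e\max(y_e-u_e,0)$. Each tree has at least $\delta(X)$ edges that $X$ does not span. Therefore

$$k\,\delta(X)\le\Delta+\sum_{e\text{ not spanned by }X}u_e\qquad\text{for every }X\subseteq E. \tag{1}$$

For the second fact we allow a step to scan only some of the forests. One run *dominates* another if each of its forests spans all edges of the corresponding forest of the other.

LEMMA 1. *Suppose that one run dominates another and that both process the same copy. If the list of forests scanned by the second run is a prefix, possibly empty, of the list scanned by the first, then domination is preserved.*

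PROOF. Suppose the second run inserts $e$ into forest $j$. All earlier forests of its list span $e$, and hence they also do in the first run. The first run therefore reaches forest $j$, which spans $e$ after the step. □

## 3. UPPER BOUNDS

### 3.1 The Fixed Order

Consider a layered instance, and let $\delta_j(t)$ be the deficit of $F_j$ after $tC$ passes. If $F_j$ does not span $e$ after $(t+1)C$ passes, then the last $C$ copies of $e$ were all inserted into earlier forests. Those forests had room for $\sum_{i<j}\delta_i(t)$ edges. Applying (1) to trees of congestion $C$, with $u_e=C$ and $\Delta=0$, we get

$$k\,\delta_j(t+1)\le\sum_{i<j}\delta_i(t).$$

By induction, $\delta_j(t)\le(n-1)\binom{j-1}{t}k^{-t}<n/t!$. All forests are complete once $t!\ge n$, which gives our first bound.

THEOREM 1. *On layered instances the fixed order has congestion at most $(1+o(1))\,C\ln n/\ln\ln n$.*

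### 3.2 The Alternating Rule

The rule treats a copy $x=(e,i)$ according to the parity of $i$.

—*Odd copies:* Choose $J_x\in\{1,\dots,k\}$ uniformly and independently. Scan $F_{J_x}$ first, and then the other forests in the fixed order.

—*Even copies:* Scan in the fixed order.

This is a random schedule, so it is compact. To implement it, keep for each edge a pointer to the first forest not yet tested in the fixed order. Each edge then causes $O(k)$ cycle checks. With a binary heap and union-find structures, the total time is $O(m\log m+kn\log m+km\,\alpha(m,n))$.

We analyze a *thinned run*, in which an odd copy $x$ is offered only to $F_{J_x}$ and no edge is ever discarded. By Lemma 1 the real run dominates it throughout. For an initial segment $P$ of the list of copies, let $D(P)$ be the sum of the $k$ deficits in the thinned run after $P$.

The next lemma shows that each new batch of even copies profits from *all* the random offers made so far.

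LEMMA 2. *Let $u_e$ and $\Delta$ be as in (1), let $s\ge0$, and let $P\subseteq Q$ be finite initial segments. Suppose that every edge $e$ has at least $su_e$ odd copies in $Q$ and at least $u_e$ even copies in $Q\setminus P$. Then*

$$\mathbf E\,D(Q)\le\Delta+\exp(-s)\,\mathbf E\,D(P).$$

*Moreover, if $\Delta=0$, then $D(P)<k$ implies $D(Q)=0$.*

PROOF. Fix $j$, and let $F_j$ denote the forest of the thinned run after $Q$. Let $Y$ be the set of edges having an even copy in $Q$ that is not inserted into any of $F_1,\dots,F_{j-1}$. Such a copy reaches forest $j$, so $F_j$ spans $Y$. If $e\notin Y$, at least $u_e$ copies of $e$ are inserted after $P$. There are at most $D(P)$ insertions after $P$, and (1) gives

$$k\,\delta(Y)\le\Delta+D(P). \tag{2}$$

Since deficits are integers, this proves the last assertion.

Let $X$ be the set of edges having an odd copy $x\in Q$ with $J_x=j$. The forest $F_j$ also spans $X$, so $\delta(F_j)\le\delta(Y\cup X)$.

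*Removing the dependence.* The sets $X$ and $Y$ are not independent. Define $X'$ in the same way as $X$, but from fresh independent choices $J'_x$. We claim that

$$\mathbf E\,\delta(Y\cup X)\le\mathbf E\,\delta(Y\cup X'). \tag{3}$$

We replace $J_x$ by $J'_x$ in the definition of $X$, one copy at a time, leaving the definition of $Y$ unchanged. Consider the replacement for a copy $x$ of an edge $e$, and fix all choices except $J_x$ and $J'_x$. Let $Z$ be the set of edges contributed by the other odd copies, and let $Y_i$ be the value of $Y$ when $J_x=i$.

The forests $F_1,\dots,F_{j-1}$ of the thinned run evolve without reference to the others, and they determine $Y$. When $J_x\ge j$, the copy $x$ is offered to none of them. When $J_x<j$, it is offered to one. By Lemma 1, applied to these $j-1$ forests, the run with $J_x=i$ dominates the run with $J_x=j$ at all times. Hence $Y_j\subseteq Y_i$ for every $i$.

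Let $g_i=0$ if $Y_i\cup Z$ spans $e$, and $g_i=1$ otherwise. Then $g_i\le g_j$. The conditional expected deficits before and after the replacement are, respectively,

$$\frac1k\sum_i\delta(Y_i\cup Z)-\frac{g_j}{k}\qquad\text{and}\qquad\frac1k\sum_i\delta(Y_i\cup Z)-\frac1{k^2}\sum_i g_i.$$

The second is at least the first, which proves (3).

*Sampling.* We now use the exponential decay argument that underlies the sampling results of Karger [1998] and Călinescu et al. [2009]. Fix $Y$, and give each edge an independent exponential clock of rate $u_e/k$. Let $f(\sigma)$ be the expected deficit of $Y$ together with the edges whose clocks have rung by time $\sigma$. An edge that is not yet spanned lowers the deficit by one when it rings. So (1) gives $f'(\sigma)\le-f(\sigma)+\Delta/k$, and

$$f(s)\le\Delta/k+\exp(-s)\bigl(\delta(Y)-\Delta/k\bigr).$$

The set $X'$ is independent of $Y$. It contains each edge independently, with probability at least $1-(1-1/k)^{su_e}\ge1-\exp(-su_e/k)$. Thus, given $Y$, the expectation of $\delta(Y\cup X')$ is at most $f(s)$. With (2) and (3) we obtain

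$$\mathbf E\,\delta(F_j)\le\bigl(\Delta+\exp(-s)\,\mathbf E\,D(P)\bigr)/k.$$

Summing over $j$ completes the proof. □

### 3.3 Congestion

THEOREM 2. *On layered instances the alternating rule has expected congestion at most $C(\sqrt{8\ln n}+6)$.*

PROOF. Let $P_s$ consist of the first $2sC$ passes. Apply Lemma 2 to $P_{s-1}\subseteq P_s$, with $u_e=C$ and $\Delta=0$. Since $D(P_0)=k(n-1)$, induction gives $\mathbf E\,D(P_s)\le kn\exp(-s(s+1)/2)$.

Let $\rho$ be the least $s$ with $D(P_s)<k$. By the last assertion of the lemma, the congestion is at most $2C(\rho+1)$. Put $s_0=\lceil\sqrt{2\ln n}\rceil\ge2$. For $s\ge s_0$, Markov's inequality gives $\Pr[\rho>s]\le\exp(-s/2)$. Hence $\mathbf E\rho\le s_0+\sum_{s\ge2}\exp(-s/2)\le s_0+1$, and the bound follows. □

### 3.4 Quality

With arbitrary weights there are no passes, and we apply Lemma 2 at every cost threshold instead.

THEOREM 3. *On every instance of degree $d\ge2$, the alternating rule has expected quality at most $\frac43d(\sqrt{6d}+4)^{d-1}$. This is at most $(7d)^{d/2}$ for large $d$.*

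PROOF. Write $D(\theta)$ for the total deficit of the thinned run after all copies of cost at most $\theta$. The real run inserts at most $D(\theta)$ copies of cost greater than $\theta$. Its expected cost is therefore at most

$$A=\int_0^\infty\mathbf E\,D(\theta)\,d\theta.$$

This integral is finite, because every forest spans $e$ once $k$ even copies of $e$ have been processed.

Take the numbers $y_e$ from an optimal solution, of cost OPT. For $\mu>0$, let $u_e$ be the number of copies of $e$ with cost at most $\mu$. Then $\Delta=\Delta(\mu)$ counts the copies in the optimal solution that cost more than $\mu$, so $\int_0^\infty\Delta(\mu)\,d\mu=\mathrm{OPT}$.

Put $a=\lceil\sqrt{6d}\rceil$, $b=a+3$, $\lambda_a=d\,a^{d-1}$ and $\lambda_b=d\,b^{d-1}$. Let $P$ and $Q$ consist of the copies of cost at most $\lambda_a\mu$ and $\lambda_b\mu$. We check the hypothesis of Lemma 2 with $s=b/2$, using

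$$i^{d-1}\le\frac{c(e,i)}{w(e)}\le d\,i^{d-1}\qquad\text{and}\qquad\frac{c(e,i)}{w(e)}>d\,(i-1)^{d-1}.$$

There is nothing to check if $u_e=0$. Otherwise let $z=(\mu/w(e))^{1/(d-1)}$, so that $1\le u_e\le z$. All copies with $i\le bz$ belong to $Q$, and at least $bu_e/2$ of them are odd. All copies with $az+1\le i\le bz$ belong to $Q\setminus P$. This interval has length $3z-1\ge2u_e$, so it contains at least $u_e$ even integers.

The lemma now gives

$$\mathbf E\,D(\lambda_b\mu)\le\Delta(\mu)+\exp(-b/2)\,\mathbf E\,D(\lambda_a\mu).$$

Integrating over $\mu$, we find $A/\lambda_b\le\mathrm{OPT}+\exp(-b/2)A/\lambda_a$. Also $\lambda_b/\lambda_a\le\exp(3d/a)\le\exp(a/2)$. Hence $A\le\lambda_b\mathrm{OPT}+\exp(-3/2)A$, and $A\le\frac43\lambda_b\mathrm{OPT}$. □

## 4. LOWER BOUNDS

We now build graphs with many levels of edges. Until a forest has connected one level, it is valid for every edge of the next level that it does not already contain. The cycle checks then do nothing to steer those edges, and most forests advance by only one level in each pass.

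### 4.1 Links and Chains

Fix positive integers $k,L,r,q$. We define graphs with two terminals recursively.

—A *0-link* is the complete graph $K_{2k}$, with two of its vertices as terminals. Its edges have *level* 0.

—An *$i$-chain* consists of $L$ $i$-links in series.

—For $i\ge1$, an *$i$-link* consists of $k$ branches in parallel. Each branch is one edge of *level $i$* in series with its own $(i-1)$-chain.

The graph $H$ consists of $q$ $r$-chains in series. It is a simple graph. It contains $q(kL)^{r-i}$ $i$-chains, and its number of edges is

$$h=\Theta\bigl(qk^2L(kL)^r\bigr). \tag{4}$$

Every link and chain splits into $k$ disjoint spanning trees. Indeed, $K_{2k}$ splits into $k$ Hamiltonian paths, and the property survives series composition. In an $i$-link, tree $j$ consists of the level-$i$ edge of branch $j$ together with the $j$-th trees of all $k$ chains. Thus $H$ splits in the same way, and $C=1$.

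We reserve the smallest names for level $r$, the next ones for level $r-1$, and so on. A *naming* assigns the names of each level bijectively to the edges of that level. We give the names strictly increasing weights in $[1,2]$, close enough together that the instance of degree $d$ is layered. Each pass then visits the levels from $r$ down to 0, and the optimal cost is at most $2h$. The public data do not depend on the naming.

A link or chain is *closed* in $F_j$ if its own edges in $F_j$ connect its terminals. We use three properties.

(a) A chain is closed only if all its links are closed.

(b) For $i\ge1$, an $i$-link is closed in $F_j$ only if some branch has both its level-$i$ edge in $F_j$ and its chain closed in $F_j$.

(c) Let $e$ have level $i\ge1$. If $e\notin F_j$ and the chain in the branch of $e$ is not closed in $F_j$, then $F_j$ is valid for $e$. This holds because every cycle through $e$ traverses that chain.

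### 4.2 Predicting the Insertions

Fix a schedule, a number of passes $t<k$, and a fraction $\beta$ such that

$$r\Bigl(1-\frac{t}{\beta k}\Bigr)\ge t. \tag{5}$$

From the schedule alone we define numbers $\tau_i(j)$ and sets $I(e)$ of forest indices. Start with $\tau_0(j)=1$ for all $j$, and do the following for $i=1,\dots,r$.

For each name $e$ of level $i$, let $I_0(e)=\emptyset$. For $s=1,\dots,t$, call $j$ *eligible* if $j\notin I_{s-1}(e)$ and $s\le\tau_{i-1}(j)$. Obtain $I_s(e)$ from $I_{s-1}(e)$ by adding the first eligible index, if there is one, in the order scheduled for $(e,s)$. Put $I(e)=I_t(e)$.

Call $j$ *light at level $i$* if $j\in I(e)$ for at most a fraction $\beta$ of the names of that level. Put $\tau_i(j)=\tau_{i-1}(j)+1$ if $j$ is light, and $\tau_i(j)=\tau_{i-1}(j)$ otherwise.

A set of names *misses* $j$ if $j\notin I(e)$ for all its members. An $i$-link misses $j$ if the names of its $k$ level-$i$ edges do. A naming is *hard* for the schedule if, for every $i\ge1$ and every $j$ that is light at level $i$, each $i$-chain has an $i$-link that misses $j$.

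LEMMA 3. *Under a hard naming, there is a forest in which no $r$-chain is closed after $t$ passes. In particular, the congestion exceeds $t$.*

PROOF. We prove the following statement by induction on $i$: if $0\le s\le t$ and $s<\tau_i(j)$, then no $i$-chain is closed in $F_j$ after $s$ passes.

*Basis:* For $i=0$ we have $s=0$, and the forests are empty.

*Induction step:* Let $i\ge1$. We first claim that if a level-$i$ edge $e$ is inserted into $F_j$ in a pass $s\le\min(t,\tau_{i-1}(j))$, then $j\in I_s(e)$.

We use induction on $s$. In pass $s$, the edge $e$ is processed before every edge of its chain. If $j'$ is eligible, then $s-1<\tau_{i-1}(j')$, so this chain is not closed in $F_{j'}$. Also $e\notin F_{j'}$, by the claim for earlier passes. By (c), every eligible forest is valid. Now either $j\in I_{s-1}(e)$ already, or $j$ is eligible. In the second case $j$ is the first eligible index, since it is the first valid one. This proves the claim.

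If $s<\tau_{i-1}(j)$, no $(i-1)$-chain is closed in $F_j$ after $s$ passes, and the statement follows from (a) and (b). The remaining case is that $j$ is light at level $i$ and $s=\tau_{i-1}(j)\le t$. Each $i$-chain then has a link that misses $j$. By the claim, none of the level-$i$ edges of this link is in $F_j$ after $s$ passes. Again (a) and (b) apply, and the induction is complete.

Since $|I(e)|\le t$, at most $t/\beta$ indices fail to be light at any one level. By (5), some $j$ is light at $t$ or more levels. For this index, $\tau_r(j)>t$. □

### 4.3 Deterministic Schedules

When the schedule is known, we can put edges that it treats alike into the same link.

THEOREM 4. *For every deterministic schedule and every $d\ge2$, there are arbitrarily large layered instances of degree $d$, on simple graphs with $C=1$, on which the congestion is at least $(1-o(1))\ln n/\ln\ln n$. For all large $d$, there is such an instance on which the quality is at least $(d/(3\ln d))^d$.*

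PROOF. For large $t$, take

$$k=\lceil t\sqrt{\ln t}\rceil,\quad\beta=\tfrac18,\quad r=\Bigl\lceil\frac{t}{1-8t/k}\Bigr\rceil,\quad L=2(\lfloor\log_2k\rfloor+1),\quad q=2^{k+3}.$$

Then (5) holds. By (4), both $\ln h$ and $\ln n$ are $(1+o(1))\,t\ln t$. We construct a hard naming, treating each level $i\ge1$ separately.

Divide the names of the level into groups of $k$, using names with equal sets $I(e)$ for as long as possible. Fewer than $k2^k$ names are left over, and we group them arbitrarily. There are at least $q$ groups in all, so at most one eighth of them are mixed. For a light index $j$, the unmixed groups that do not miss $j$ make up at most another eighth. Thus at most one quarter of the groups fail to miss $j$.

Now choose $L/2$ groups for each $i$-chain, one at a time. At least half of all groups remain unused throughout. So each light index is missed by at least half of the unused groups. By averaging, we can always choose a group that misses at least half of the light indices not yet missed by a group of the current chain. After $L/2$ choices no such index remains, because $2^{L/2}>k$.

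Distribute the remaining groups so that each chain has $L$, and use each group to name the level-$i$ edges of one link. The naming is hard, and by Lemma 3 the congestion exceeds $t=(1-o(1))\ln n/\ln\ln n$.

The quality is at least $t^d/(2h)$. With $t=\lfloor d/\ln d\rfloor$ we have $\ln h\le(1+o(1))d$, which gives the second assertion. □

### 4.4 Random Namings

When the schedule is unknown, we make the chains long enough for suitable links to occur by chance. From now on let

$$k=4t^2+1,\quad\beta=2t/k,\quad r=2t,\quad\ell=\lceil t^3\exp(2t+2)\rceil,\quad L=k\ell,\quad q=1.$$

Then (5) holds, and (4) gives

$$\ln h=4t^2+O(t\log t). \tag{6}$$

LEMMA 4. *For all large $t$ and every schedule, a uniformly random naming is hard with probability at least $1/2$.*

PROOF. The sets $I(e)$ and the light indices do not depend on the naming. Fix a level $i\ge1$, an index $j$ that is light at this level, and an $i$-chain. Let $M\ge kL$ be the number of names of level $i$.

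Reveal one by one the names of the level-$i$ edges in the first $\ell$ links of the chain. There are $k\ell\le M/k$ such edges. Whatever has been revealed before, the next name $e$ has $j\in I(e)$ with probability at most

$$\frac{\beta M}{M-M/k}=\frac{2t}{k-1}=\frac1{2t}.$$

Conditionally on the earlier links, each of these links therefore misses $j$ with probability at least $(1-\frac1{2t})^k\ge\exp(-2t-2)$. Here we used $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$. The probability that none of the $\ell$ links misses $j$ is at most $\exp(-t^3)$.

There are at most $kh$ pairs consisting of a chain and an index. By (6), $kh\exp(-t^3)$ tends to zero. □

### 4.5 Compact Rules

A rule with memory can react to what it has seen, so Lemma 4 does not apply to it directly. We interleave many independent copies of $H$ and take a union bound over the states of the rule at selected moments. This device is standard in time-space lower bounds; see Borodin and Cook [1982].

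THEOREM 5. *For every compact rule, randomized or not, and every $d\ge2$, there are arbitrarily large layered instances of degree $d$, on simple graphs with $C=1$, on which the expected congestion is $\Omega(\sqrt{\log n})$. The implied constant depends only on $\eta$. For all large $d$, there is such an instance on which the expected quality is at least $(d/22)^{d/2}$.*

PROOF. Let $G$ consist of $N$ copies of $H$, called *blocks*, that share one vertex. Every cycle lies in a single block, $C=1$, and $n=Nh/k+1$. Since the rule is compact, its memory on $G$ satisfies $S+1\le KhN^{1-\eta}$ for a constant $K$. We choose $N=\lceil(8Kth^2)^{1/\eta}\rceil$, so that

$$N\ge8th(S+1). \tag{7}$$

Give the blocks independent uniformly random namings. The edge with name $\nu$ in block $b$ receives the global name $(\nu-1)N+b$. As before, the weights increase with the names, lie in $[1,2]$, and make the instance layered. The first $t$ passes then consist of $th$ *rounds*. A round processes one copy from each of the blocks $1,\dots,N$, in this order.

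Fix the random string of the rule. For a sequence $z$ of $th$ states, define the *$z$-run* by overwriting the state with the corresponding entry of $z$ at the start of each round. In the $z$-run, the order used for a step in block $b$ depends only on $z$ and on the steps of the same round in blocks $1,\dots,b-1$. What happens inside a block depends only on its naming and on the orders used for it. By induction on $b$, all orders for block $b$ in the first $t$ passes are determined by $z$ and the namings of the earlier blocks.

Conditionally on those namings, block $b$ thus faces a fixed schedule. Call the block *late* if some forest has not closed its $r$-chain after $t$ passes. By Lemmas 3 and 4, it is late with conditional probability at least $1/2$. The number of late blocks therefore stochastically dominates a binomial variable with parameters $N$ and $1/2$. By Hoeffding's inequality, it is less than $N/4$ with probability at most $\exp(-N/8)$.

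For its first $t$ passes, the actual run coincides with the $z$-run for its own sequence of states. There are $2^{thS}$ sequences. By (7), the actual run has fewer than $N/4$ late blocks with probability at most

$$2^{thS}\exp(-N/8)\le\exp(-th)\le\tfrac12.$$

This holds for every random string. By averaging, we can fix the namings so that at least $N/4$ blocks are late with probability at least $1/2$ over the random string.

Each late block has an edge that is inserted after pass $t$, and this edge is used more than $t$ times. The expected congestion is therefore at least $t/2$. By (6) and the choice of $N$, we have $\ln n=O(t^2/\eta)$ as $t$ grows. This proves the first assertion.

The expected cost is at least $Nt^d/8$, and the optimal cost is at most $2Nh$. Taking $t=\lfloor\sqrt{d/8}\rfloor$ and using (6), we obtain an expected quality of at least

$$\frac{t^d}{16h}\ge\Bigl(\frac d8\Bigr)^{d/2}\exp\Bigl(-\frac d2-O(\sqrt d\log d)\Bigr).$$

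Since $8\exp(1)<22$, this exceeds $(d/22)^{d/2}$ for large $d$. □

## 5. FINAL REMARKS

Trying one random forest on every other use of an edge lowers the worst-case congestion of Heuristic B, on layered instances with $C=1$, from order $\log n/\log\log n$ to an expectation of order $\sqrt{\log n}$. No compact rule achieves a smaller order. The proofs of the upper bounds use only ranks and spans, so they also apply to the bases of any matroid, with $n-1$ replaced by its rank.

Our quality bounds describe steep penalties. They do not show an improvement for the quadratic penalty $\Gamma$, and we have not tested the alternating rule experimentally.

Several questions remain. Does a uniformly random order in every step also give congestion $O(C\sqrt{\log n})$? The proof of Lemma 2 does not cover this rule, because it needs the first $j-1$ forests to evolve without reference to the others. Can a deterministic compact rule beat the fixed order? Finally, Theorem 5 does not cover rules that inspect the ends of the current edge, or test every forest, before making their choice. It would be interesting to know whether such a rule can keep the congestion bounded while remaining as fast as Heuristic B.
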